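# A Short Proof of Krabs's Characterization of Optimal Points

Claude

*Autonomous unpublished manuscript*

Krabs gave two conditions, each necessary and sufficient for optimality in a Fréchet differentiable problem with a compact family of constraints, provided that all feasible points are regular and the almost-convex-property holds. We derive his theorem from one lemma, which is proved by taking the pointwise minimum of two uniformly convergent sequences.

We also shorten the proof of his converse theorem and recover his criteria for best uniform approximation.

## 1. Introduction

Let $X$ be a nonempty subset of a real or complex normed space $E$, and let $\hat X\supseteq X$ be open. Derivatives are taken over the reals. For a compact space $K$, we write $C(K)$ for the continuous real functions $v=(v_j)_{j\in K}$ with the maximum norm. Inequalities and the operations $\min$ and $\max$ in $C(K)$ are pointwise. In particular, $v<0$ means $v_j<0$ for every $j$.

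The data are those of Krabs [4]:

(a) a compact Hausdorff space $I$, with $0\notin I$;

(b) a Fréchet differentiable map $g=(g_j)_{j\in I}\colon\hat X\to C(I)$;

(c) a Fréchet differentiable functional $f=g_0\colon\hat X\to\mathbb R$.

The derivative of $g_j$ at $x$ is written $g'_{jx}$. (In [4] continuity of the derivative is expressed as joint continuity of $(j,h)\mapsto g'_{jx}(h)$. Since $I$ is compact, this says that $g'_x\colon E\to C(I)$ is a bounded operator.) Put

$$S=\{x\in X: g(x)\le 0\}.$$

A point $\hat x\in S$ is *optimal* if

$$f(\hat x)\le f(x)\qquad\text{for all } x\in S. \tag{1.1}$$

DEFINITION. The *tangent cone* $T(X,x)$ at $x\in X$ consists of all $h\in E$ for which there are $x_k\in X$ and $\lambda_k>0$ with

$$x_k\to x,\qquad \lambda_k(x_k-x)\to h. \tag{1.2}$$

The cone always contains $0$. If $u\colon\hat X\to C(K)$ is Fréchet differentiable at $x$, then (1.2) gives

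$$u(x_k)\to u(x),\qquad \lambda_k\bigl(u(x_k)-u(x)\bigr)\to u'_x(h)\qquad\text{in } C(K). \tag{1.3}$$

Indeed, the terms of the second sequence differ from $u'_x(\lambda_k(x_k-x))$ by at most $\|\lambda_k(x_k-x)\|\,\varepsilon_k$ in norm, where $\varepsilon_k\to0$. This is all the calculus needed for the main theorem.

That theorem, [4, Theorem 2.4], characterizes (1.1) by a local and by a global condition, assuming regularity of all points of $S$ and the almost-convex-property. The difficulty lies in the constraints that are inactive but arbitrarily close to being active. Krabs handles them by splitting $I$ and estimating each part separately. The underlying fact is now standard in semi-infinite programming; see Danskin [3], Bonnans and Shapiro [1], Mordukhovich and Nghia [7], and the survey [8]. It is also standard to treat $f-f(\hat x)$ as one more constraint; a recent instance is [2]. What we offer is the proof of Lemma 2.1 below, together with the observation that necessity and sufficiency are that same lemma, applied to the same map at two different points.

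Section 2 contains the lemma, the main theorem (Theorem 2.2), a comparison with earlier arguments, and the converse (Theorem 2.3). Section 3 treats uniform approximation. No result of the cited works is used in the proofs.

## 2. Necessary and Sufficient Conditions for Optimality

For $x\in S$ let

$$I(x)=\{j\in I: g_j(x)=0\},\qquad I_0(x)=I(x)\cup\{0\}.$$

The following two notions come from [4].

DEFINITION. A point $x\in S$ is *regular* if some $h\in T(X,x)$ satisfies $g'_{jx}(h)<0$ for all $j\in I(x)$. When $I(x)$ is empty, $h=0$ qualifies.

DEFINITION. The *almost-convex-property* holds if, whenever $\hat I\subseteq I$ is closed and $x,\hat x\in X$ satisfy

$$g_j(x)<g_j(\hat x)\qquad\text{for all } j\in\hat I\cup\{0\}, \tag{2.1}$$

some $h\in T(X,\hat x)$ satisfies

$$g'_{j\hat x}(h)<0\qquad\text{for all } j\in\hat I\cup\{0\}. \tag{2.2}$$

By compactness of $\hat I$, these inequalities are equivalent to the ones written with maxima in [4].

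LEMMA 2.1. *Let $K$ be compact, and let $u\colon\hat X\to C(K)$ be Fréchet differentiable at $x\in X$, with $u(x)\le0$. Suppose that $h\in T(X,x)$ satisfies $u'_{jx}(h)<0$ whenever $u_j(x)=0$. Then $u(z)<0$ for some $z\in X$.*

*Proof.* Take $x_k,\lambda_k$ as in (1.2). By (1.3),

$$\min\bigl\{u(x_k),\ \lambda_k\bigl(u(x_k)-u(x)\bigr)\bigr\}\ \longrightarrow\ \min\bigl\{u(x),\ u'_x(h)\bigr\}$$

uniformly on $K$. The limit is continuous and, by hypothesis, negative everywhere. Since $K$ is compact, the left side is negative everywhere for large $k$. Thus, for each $j$, either $u_j(x_k)<0$ or $u_j(x_k)<u_j(x)\le0$. Take $z=x_k$. ∎

The two conditions on a point $\hat x\in S$ are

$$\max_{j\in I_0(\hat x)} g'_{j\hat x}(h)\ge0\qquad\text{for all } h\in T(X,\hat x), \tag{2.3}$$

$$\max_{j\in I_0(\hat x)}\{g_j(x)-g_j(\hat x)\}\ge0\qquad\text{for all } x\in X. \tag{2.4}$$

They are (2.6) and (2.7) of [4].

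THEOREM 2.2 (Krabs). *Assume that every point of $S$ is regular and that the almost-convex-property holds. Then, for $\hat x\in S$, the conditions* (1.1), (2.3) *and* (2.4) *are equivalent.*

*Proof.* Let $K=I\cup\{0\}$, with $0$ isolated, and define $u\colon\hat X\to C(K)$ by

$$u_0=f-f(\hat x),\qquad u_j=g_j\quad(j\in I).$$

(1.1) ⇒ (2.3). We have $u(\hat x)\le0$, with zero set $I_0(\hat x)$. If some $h$ violates (2.3), the lemma at $\hat x$ gives $z\in X$ with $u(z)<0$. Then $z\in S$ and $f(z)<f(\hat x)$, so (1.1) fails.

(2.3) ⇒ (2.4). This is the contrapositive of the almost-convex-property for the closed set $\hat I=I(\hat x)$.

(2.4) ⇒ (1.1). Suppose that $x\in S$ and $f(x)<f(\hat x)$. Then $u(x)\le0$, with zero set $I(x)$. Since $x$ is regular, the lemma at $x$ gives $z\in X$ with $u(z)<0$. For $j\in I_0(\hat x)$ we have $g_j(z)-g_j(\hat x)=u_j(z)<0$, so (2.4) fails. ∎

*Remark 1.* The first implication uses neither hypothesis, and the third uses only regularity. They therefore contain Theorems 2.2 and 2.3 of [4]. The proof of the lemma gives $u(x_k)<0$ for all large $k$, and for $u=g$ this is Theorem 2.1 of [4].

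*Remark 2.* The fact stated in Lemma 2.1 is classical. I know three earlier ways to obtain it.

1. One separates the active indices and those near them from the rest, bounds each part by its own constants, and makes the step small enough for both. This is the method of [4, Theorem 2.1]; compare [7, Proposition 3.5 and the proof of Proposition 3.7].
2. One differentiates $\max_j u_j$ in the manner of Danskin [3]. This involves selecting indices $j_k$, passing to a cluster point (along a subnet for general $K$), and showing that this point is active.
3. One first proves by compactness that $u(x)+t\,u'_x(h)<0$ for some $t>0$, which is the form of the constraint qualification used in conic optimization [1]. Convexity of the cone of negative functions then transfers the inequality to smaller steps.

The proof above needs no partition of $K$, no selection of indices and no auxiliary step length. It does not even need $\lambda_k\to\infty$. I have not seen the pointwise minimum used for this purpose, although so elementary a device may well have occurred elsewhere. The proof of Theorem 2.2 also dispenses with three further ingredients of [4]: the cone $T(S,x)$, the necessary condition on it quoted there as Theorem 1.1, and the case distinctions and limit argument in the proof of sufficiency.

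We turn to the converse, [4, Theorem 2.5]. For $\alpha\in C(I)$, replace $g$ by $g+\alpha$. The derivatives do not change, and the feasible and active sets become

$$S_\alpha=\{x\in X: g(x)+\alpha\le0\},\qquad I_\alpha(x)=\{j\in I: g_j(x)+\alpha_j=0\}.$$

THEOREM 2.3 (Krabs). *Suppose that, for every $\alpha\in C(I)$, each $\hat x\in S_\alpha$ satisfying* (2.3) *with $I_\alpha(\hat x)$ in place of $I(\hat x)$ minimizes $f$ on $S_\alpha$. Then the almost-convex-property holds.*

*Proof.* Given $\hat I,x,\hat x$ as in (2.1), put

$$\alpha=-\max\{g(x),g(\hat x)\}.$$

Both points lie in $S_\alpha$, and $\hat I\subseteq I_\alpha(\hat x)$. As $f(x)<f(\hat x)$, the point $\hat x$ does not minimize $f$ on $S_\alpha$. Hence some $h\in T(X,\hat x)$ has $g'_{j\hat x}(h)<0$ for all $j\in I_\alpha(\hat x)\cup\{0\}$, and (2.2) follows. ∎

*Remark 3.* The proof in [4] follows the same plan, but arranges $I_\alpha(\hat x)=\hat I$ by means of a Urysohn function vanishing exactly on $\hat I$. Such a function can exist only if $\hat I$ is a $G_\delta$ set. The inclusion used above suffices, and it avoids this point.

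## 3. Application to Uniform Approximation

Let $I$ be nonempty, let $\varphi\colon\hat X\to C(I)$ be Fréchet differentiable, and fix $p\in C(I)$. This includes the setting of [4, Section 3], where $E=\mathbb R^n$ and the gradients $\nabla\varphi_j(y)$ are jointly continuous in $(j,y)$. Write $r(y)=\varphi(y)-p$. We call $\hat y\in X$ a *best parameter* if it minimizes $\|r(y)\|$ on $X$. With

$$I^*=\{j\in I:|r_j(\hat y)|=\|r(\hat y)\|\},$$

the local and global Kolmogorov criteria at $\hat y$ read

$$\max_{j\in I^*} r_j(\hat y)\,\varphi'_{j\hat y}(h)\ge0\qquad\text{for all } h\in T(X,\hat y), \tag{3.1}$$

$$\max_{j\in I^*} r_j(\hat y)\bigl(\varphi_j(y)-\varphi_j(\hat y)\bigr)\ge0\qquad\text{for all } y\in X. \tag{3.2}$$

Krabs links them by the following sign condition.

ASSUMPTION. *If $y,\hat y\in X$ and $\varphi(y)-\varphi(\hat y)$ has no zero on a nonempty closed set $\hat I\subseteq I$, then for some $h\in T(X,\hat y)$ the function $\varphi'_{\hat y}(h)$ has the same strict sign as $\varphi(y)-\varphi(\hat y)$ at each point of $\hat I$.*

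THEOREM 3.1. *Condition* (3.1) *is necessary, and condition* (3.2) *is sufficient, for $\hat y\in X$ to be a best parameter. Under the Assumption, each is both necessary and sufficient.*

*Proof.* Put $u(y)=r(y)^2-\|r(\hat y)\|^2$. Then $u(\hat y)\le0$, with zero set $I^*$, and $u'_{\hat y}(h)=2r(\hat y)\varphi'_{\hat y}(h)$. If (3.1) fails, Lemma 2.1 gives $z\in X$ with $u(z)<0$, that is, $\|r(z)\|<\|r(\hat y)\|$. So (3.1) is necessary.

If $\|r(y)\|<\|r(\hat y)\|$ for some $y\in X$, then for every $j\in I^*$,

$$r_j(\hat y)\bigl(\varphi_j(y)-\varphi_j(\hat y)\bigr)=r_j(\hat y)r_j(y)-\|r(\hat y)\|^2<0.$$

So (3.2) is sufficient.

Finally, if $y$ violates (3.2), then $\varphi(y)-\varphi(\hat y)$ and $r(\hat y)$ have strictly opposite signs on $I^*$. The vector $h$ given by the Assumption for $\hat I=I^*$ then violates (3.1). ∎

For nonlinear families these criteria go back to Meinardus and Schwedt [6]. In [4] they are obtained by passing to an optimization problem with one more variable and verifying its regularity, whereas here Lemma 2.1 applies directly. The last step of the proof is Krabs's own. The exact scope of the local criterion is studied in [5].
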